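# Memoryless Resilient Vector Consensus in $O(dN\log(1/\epsilon))$ Steps on $((d+1)F+1)$-Robust Networks of Known Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast the benign agents of a directed network can agree on a point in the convex hull of their initial states in $\mathbb R^d$, when each of them has up to $F$ Byzantine in-neighbors. On $((d+1)F+1)$-robust networks of $N$ agents, Yan, Li, Mo and Wen reduce the disagreement by a factor $\epsilon$ in $O(N4^N\log(1/\epsilon))$ steps. We lower this to $O(dN\log(1/\epsilon))$ under the same robustness, and we allow the topology to switch at every step. The agents still store and transmit nothing but their current states. They use the common time index and the size $N$. If $N$ is unknown, the bound grows by a factor $O(\log^2N)$. A second version of the rule tolerates additive errors in the updates. We also prove limits on deterministic, anonymous, memoryless rules that never leave the benign convex hull. For fixed $d$ and $F$, our bound is of optimal order among them on switching networks. For $F\ge1$, none of them succeeds on all $(d+1)F$-robust networks. Finally, an example shows that the earlier algorithm does need exponentially many steps.

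## 1 Introduction

Consensus is a basic step in formation control, sensor fusion and distributed optimization. Agents that hear only their neighbors have to settle on a common value. Averaging solves this problem when everyone cooperates, but one agent that ignores the protocol can drag the outcome anywhere. Resilient consensus asks the benign agents to agree nonetheless, on a value in the convex hull of their own initial states.

For scalar states, the usual remedy is to drop extreme values and average the rest. It goes back to Dolev et al. (1986), and it was carried over to general digraphs by Vaidya, Tseng & Liang (2012) and LeBlanc et al. (2013). For states in $\mathbb R^d$, an agent needs a *safe point*, which lies in the benign convex hull whichever $F$ of its neighbors are faulty (Mendes & Herlihy 2013; Vaidya & Garg 2013). Such points have been obtained from Tverberg partitions (Vaidya 2013), intersections of convex hulls (Wang et al. 2018) and centerpoints (Abbas et al. 2022; Dutta & Pisula 2026).

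Yan, Li, Mo & Wen (2020) gave general conditions under which updates of this kind converge, together with a rate. Suppose that there are $n$ benign agents, that each has at most $F$ faulty in-neighbors, and that the network is $((d+1)F+1)$-robust. Their Theorems 1 and 2 then yield

$$\Delta_\ell(k+n)\le\Big(1-\frac1{2\cdot4^{n}}\Big)\Delta_\ell(k),\tag{1}$$

where $\Delta_\ell(k)$ is the spread of the $\ell$-th entries of the benign states. The resulting convergence time is exponential in $n$, and so is the bound of Vaidya (2013).

Fast convergence is known in other settings. Constant contraction per round is possible on complete networks, and on fault-free networks in which any two agents share an in-neighbor (Függer & Nowak 2018; Melnyk 2026; Aab et al. 2026). On fault-free rooted switching networks, the amortized algorithms of Charron-Bost et al. (2015, 2016) take linear time, which is optimal (Függer et al. 2021). Those algorithms store and relay extra values over many rounds. We know of no published polynomial bound, valid on all $((d+1)F+1)$-robust networks, for agents that keep only their state.

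This paper provides such a bound. The contributions are as follows.

1) We keep the update form and the topological condition of Yan et al. (2020), but choose the auxiliary point and the weight by a rule that depends on the time index. With a known bound $L\ge n$, the spread contracts by $5/6$ every $3dL$ steps. A variant handles additive residuals (Theorem 1).

2) We implement both rules with two linear programs per step. On fixed or switching $((d+1)F+1)$-robust networks of known size $N$, the convergence time is $O(dN\log(1/\epsilon))$ (Theorem 2). If the size is unknown, it is $O(dN\log^2N\log(1/\epsilon))$ (Theorem 4).

3) For deterministic, anonymous, safe memoryless rules, we show that the robustness cannot be lowered when $F\ge1$. For fixed $d$ and $F$, such rules need $\Omega(N\log(1/\epsilon))$ steps on switching networks and $\Omega(N)$ steps on fixed ones (Theorem 3). The algorithm behind (1) needs $2^{\Omega(N)}$ steps for fixed $d$ and $F\ge1$, so a sharper analysis of it could not give our bound (Proposition 1).

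Several ingredients are borrowed. The safe points are a small modification of those of Yan et al. (2020). The argument with two shrinking sets of agents follows LeBlanc et al. (2013), and treating one coordinate at a time follows Mendes & Herlihy (2013). Phases of linear length are used by Charron-Bost et al. (2015). The shifted grids are the one-third trick of harmonic analysis (see Mei 2003). The new step is to let these grids single out a common target, which the agents find without knowing the position or the size of the benign hull.

Sections 2 and 3 set up the problem, and Section 4 gives the general theorem. Sections 5 and 6 present the algorithms. Section 7 works out an example, and Section 8 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Graph theory

At time $k$, the agents communicate over a digraph $\mathcal G(k)$ on a fixed set $\mathcal V$ of $N\ge2$ agents. Agent $i$ receives one value from each member of its in-neighborhood $\mathcal N_i^+(k)\subset\mathcal V\setminus\{i\}$.

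**Definition 1** (LeBlanc et al. 2013). Given disjoint nonempty sets $\mathcal V_1,\mathcal V_2\subset\mathcal V$, mark each of their members that has at least $r$ in-neighbors outside its own set. A digraph is *$(r,s)$-robust* if, for every such pair, all of $\mathcal V_1$ is marked, or all of $\mathcal V_2$ is marked, or at least $s$ agents are marked. It is *$r$-robust* if it is $(r,1)$-robust.

### 2.2 Attack model

The agents are split into a faulty set $\mathcal F$ and a benign set $\mathcal B$, with $n=|\mathcal B|\ge1$. Faulty agents know everything, may collude, and may send different arbitrary values to different receivers. We say that they *broadcast* if each sends a single value per step.

The attack is *$F$-total* if $|\mathcal F|\le F$. It is *$F$-local* if $|\mathcal F\cap\mathcal N_i^+(k)|\le F$ for all $i\in\mathcal B$ and all $k$. The agents know $F$.

### 2.3 Notations

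We write $x_\ell$ for the $\ell$-th entry of $x\in\mathbb R^d$, $\operatorname{Conv}$ for the convex hull, and $\mathbb B_\delta$ for the closed Euclidean ball of radius $\delta$ about the origin. The length of an interval $I$ is $|I|$. Collections of received values are multisets.

## 3 Problem Formulation

Each benign agent holds and transmits a state $x^i(k)\in\mathbb R^d$. As in Yan et al. (2020), its update has the form

$$x^i(k+1)=\alpha^i(k)x^i(k)+(1-\alpha^i(k))\tilde x^i(k)+\varepsilon^i(k),\tag{2}$$

with a weight $\alpha^i(k)\in[0,1]$, an auxiliary point $\tilde x^i(k)$ and a residual $\varepsilon^i(k)$. We put

$$\Xi(k)=\operatorname{Conv}\{x^i(k):i\in\mathcal B\},\qquad \Delta_\ell(k)=\max_{i\in\mathcal B}x^i_\ell(k)-\min_{i\in\mathcal B}x^i_\ell(k),$$

$$\delta(k)=\max_{i\in\mathcal B}\|\varepsilon^i(k)\|,\qquad \sigma(k,k')=\sum_{\tau=k}^{k'-1}\delta(\tau).$$

**Definition 2.** *Resilient consensus with $\delta$-validity* holds if all benign states converge to one point and $\Xi(k)\subset\Xi(0)+\mathbb B_\delta$ for every $k$.

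For $0<\epsilon\le1/2$, the *convergence time* is the worst-case number of steps until $\Delta_\ell(k)\le\epsilon\Delta_\ell(0)$ for all $\ell$. We compare algorithms within the following class.

**Definition 3.** A *memoryless rule* is an update $x^i(k+1)=\Phi_k(x^i(k),\mathcal X^i(k))$, where $\mathcal X^i(k)$ is the multiset received at time $k$. The deterministic maps $\Phi_k$ are the same for all agents, and may depend on $d$, $F$ and $N$. The rule is *safe* if $\Phi_k(x,\mathcal X)\in\operatorname{Conv}(\{x\}\cup\mathcal X')$ whenever $\mathcal X'$ arises from $\mathcal X$ by deleting at most $F$ elements.

## 4 Sufficient Conditions on Achieving Resilient Consensus in Linear Time

In this section, each benign agent is given a finite, possibly empty, set $\Lambda^i(k)$ of safe points. These sets are constructed in Section 5.

**Schedule.** Time is divided into *stages* $p=0,1,\dots$, and stage $p$ starts at time $k_p$. A stage consists of $Qd$ consecutive *phases* of $L$ steps. There is one phase for each pair $(\ell,q)\in\{1,\dots,d\}\times\{0,\dots,Q-1\}$, in lexicographic order. Normally $k_p=QdLp$. For use in Section 6, we also allow extra steps before and between stages, at which (2) is applied with any $\tilde x^i(k)\in\Xi(k)$.

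**Update.** In phase $(\ell,q)$, let $I^i(k)=[m^i(k),M^i(k)]$ be the smallest interval containing the $\ell$-th entries of $\Lambda^i(k)\cup\{x^i(k)\}$. The agent selects a *target* $\theta^i(k)\in I^i(k)$. If $\theta^i(k)=x^i_\ell(k)$, it takes $\tilde x^i(k)=x^i(k)$. Otherwise it takes as $\tilde x^i(k)$ a point of $\Lambda^i(k)$ whose $\ell$-th entry is the endpoint of $I^i(k)$ on the target's side of $x^i_\ell(k)$, and sets

$$\alpha^i(k)=\frac{\theta^i(k)-\tilde x^i_\ell(k)}{x^i_\ell(k)-\tilde x^i_\ell(k)}\in[0,1).\tag{3}$$

In both cases,

$$x^i_\ell(k+1)=\theta^i(k)+\varepsilon^i_\ell(k).\tag{4}$$

If $I^i(k)$ is a single point, the target is that point. For an interval $I=I^i(k)$ of positive length, we use one of two rules.

**Rule A** ($Q=3$). Define the grids

$$\Gamma_{q,j}=2^j\big(\mathbb Z+(-1)^jq/3\big),\qquad j\in\mathbb Z.$$

Since $\Gamma_{q,j+1}=2^j\big(2\mathbb Z-(-1)^jq+(-1)^jq/3\big)$, the grid $\Gamma_{q,j+1}$ consists of every second point of $\Gamma_{q,j}$. Let $h$ be the integer with $2^h\le|I|<2^{h+1}$. Then $I$ contains at most one point of $\Gamma_{q,h+1}$. If there is one, call it $c_q(I)$. If there is none, $I$ contains exactly one point of $\Gamma_{q,h}$, and we call that point $c_q(I)$. The target is $c_q(I)$.

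**Rule B** ($Q=4$). The *scales* of stage $p$ are the numbers $(7/8)^p(16L)^j$ with $j\in\mathbb Z$. Let $S$ be the smallest scale with $S\ge|I|$. Let $c$ be the point of $S(2\mathbb Z+q/2)$ nearest to the left endpoint of $I$, taking the smaller one in a tie. The target is the point of $I$ nearest to $c$.

To state the topological condition, consider a time $k$ in phase $(\ell,q)$ and numbers $a\le b$. Put

$$\mathcal U=\{i\in\mathcal B:x^i_\ell(k)>b\},\qquad\mathcal W=\{i\in\mathcal B:x^i_\ell(k)<a\}.\tag{5}$$

An agent $i\in\mathcal U$ *can cross* if $m^i(k)\le b$. An agent $i\in\mathcal W$ *can cross* if $M^i(k)\ge a$. The following theorem is proved in Appendix A.

**Theorem 1.** *Let the benign agents update as above. Suppose that, for some integer $s\ge1$, the following conditions hold at every step of every stage.*

- **C1 (Safety):** *$\Lambda^i(k)\subset\Xi(k)$ for all $i\in\mathcal B$.*
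- **C2 (Topology):** *Whenever $a\le b$ and both sets in (5) are nonempty, all of $\mathcal U$ can cross, or all of $\mathcal W$ can cross, or at least $s$ agents can cross.*
- **C3 (Phase length):** *$sL\ge n$.*

*Then the following hold for every $\ell$, whatever the faulty agents do.*

*(i) For $k\le k'$, we have $\Xi(k')\subset\Xi(k)+\mathbb B_{\sigma(k,k')}$.*

*(ii) Under Rule A with zero residuals,*

$$\Delta_\ell(k_{p+1})\le\tfrac56\,\Delta_\ell(k_p),\tag{6}$$

*and resilient consensus is achieved with $0$-validity.*

*(iii) Under Rule B with arbitrary residuals, for all $p\le p'$,*

$$\Delta_\ell(k_{p'})\le\max\Big\{16L\big(\tfrac78\big)^{p'-p}\Delta_\ell(k_p),\ 44\,\sigma(k_p,k_{p'})\Big\}.\tag{7}$$

*If $\sigma(0,\infty)<\infty$, resilient consensus is achieved with $\sigma(0,\infty)$-validity.*

Our C1 is contained in condition C3 of Yan et al. (2020, Theorem 1), and our C2 with $s=1$ follows from their C4. Theorem 1 therefore applies to every family $\Lambda^i(k)$ that their theorem admits. Their lower bound on the weights is not imposed.

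The source of the gain is the following. An agent that averages moves only part of the way across a threshold. The threshold then has to be relaxed at each of $n$ steps, and the losses multiply. Under Rule A, all agents whose intervals contain the grid point selected for the whole hull land exactly on it, so the threshold never moves. This needs exact arithmetic. Under Rule B the threshold does move, but the losses only add up.

**Remark 1.** Yan et al. (2020) take as auxiliary point the center of the bounding box of $\Lambda^i(k)$. For $d\ge3$, this center can lie outside $\operatorname{Conv}(\Lambda^i(k))$, as the three unit vectors of $\mathbb R^3$ show (cf. Charron-Bost et al. 2016). Our auxiliary point belongs to $\Lambda^i(k)\cup\{x^i(k)\}$, so validity holds in every dimension.

## 5 Resilient Consensus Algorithm 1

For a multiset $\mathcal A$ of $(d+1)F+1$ points, let $\Psi(\mathcal A)$ be the intersection of the convex hulls of all its sub-multisets of size $dF+1$.

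> **Algorithm 1** (benign agent $i$ at time $k$, with $k_p=QdLp$)
>
> 1. Determine the stage $p$ and the phase $(\ell,q)$ from $k$. Receive $\mathcal X^i(k)$.
> 2. If $|\mathcal X^i(k)|\le dF$, set $\Lambda^i(k)=\varnothing$. Otherwise:
>    - Form $\mathcal Y$ from $F$ copies of $x^i(k)$ and the $dF+1$ received values with the smallest $\ell$-th entries.
>    - Form $\mathcal Z$ in the same way, using the largest $\ell$-th entries.
>    - Compute $y^i(k)\in\Psi(\mathcal Y)$ and $z^i(k)\in\Psi(\mathcal Z)$, and set $\Lambda^i(k)=\{y^i(k),z^i(k)\}$.
> 3. Select the target by the agreed rule, A or B. Update by (2) and (3).
> 4. Send $x^i(k+1)$ to the out-neighbors.

All ties and choices are resolved by a fixed function of the values involved. Without residuals, Algorithm 1 is thus a memoryless rule.

### 5.1 Computation of $y^i(k)$ and $z^i(k)$

Helly's theorem states that finitely many convex sets in $\mathbb R^d$ have a common point if every $d+1$ or fewer of them do. The existence claim below is Corollary 1 of Yan et al. (2020).

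**Lemma 1.** *In Step 2, the points $y^i(k)$ and $z^i(k)$ exist and have the following properties.*

*(i) Both lie in $\operatorname{Conv}(\{x^i(k)\}\cup\mathcal X')$ whenever $\mathcal X'$ arises from $\mathcal X^i(k)$ by deleting at most $F$ elements.*

*(ii) If $dF+1$ received values have $\ell$-th entry at most $b$, then $y^i_\ell(k)\le b$. If $dF+1$ received values have $\ell$-th entry at least $a$, then $z^i_\ell(k)\ge a$.*

**Proof.** Each hull in the definition of $\Psi(\mathcal Y)$ omits $F$ of the $(d+1)F+1$ elements. Any $d+1$ or fewer of these hulls therefore share an element, and Helly's theorem gives $\Psi(\mathcal Y)\ne\varnothing$.

After at most $F$ received values are deleted, at least $dF+1$ elements of $\mathcal Y$ remain, and $y^i(k)$ lies in their hull. This gives (i). The point $y^i(k)$ also lies in the hull of the $dF+1$ received values in $\mathcal Y$, which gives (ii). The same arguments apply to $\mathcal Z$. $\square$

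A point of $\Psi(\mathcal Y)$ is found by a linear program with one vector of convex weights for each of the $\binom{(d+1)F+1}{F}$ hulls (Wang et al. 2018). Algorithm 1 solves two such programs per step, where Yan et al. (2020) solve $2d$ of the same size. This size is polynomial in $d$ for fixed $F$, but exponential in $F$. Our time bounds count communication steps.

### 5.2 Performance analysis

The next lemma, proved in Appendix B, verifies the conditions of Theorem 1.

**Lemma 2.** *Algorithm 1 satisfies C1 and C2 if one of the following holds at all times $k$:*

1. *the attack is $F$-local, and $\mathcal G(k)$ is $((d+1)F+1,s)$-robust;*
2. *the attack is $F$-total, the faulty agents broadcast, and $\mathcal G(k)$ is $(dF+1,F+s)$-robust;*
3. *the attack is $F$-total, $s=1$, and $\mathcal G(k)$ is $(dF+1)$-robust after the removal of any $F$ or fewer agents.*

For $s=1$, the graph conditions in cases 1 and 2 are those of Yan et al. (2020, Theorem 2). Case 3 is Condition SC of Vaidya (2013).

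**Theorem 2.** *Suppose that one of the cases of Lemma 2 holds, and run Algorithm 1 with $L=\lceil N/s\rceil$.*

*(i) Under Rule A with zero residuals, the benign states converge to a common point and never leave $\Xi(0)$. For all $k$ and $\ell$,*

$$\Delta_\ell(k)\le\big(\tfrac56\big)^{\lfloor k/(3dL)\rfloor}\Delta_\ell(0).\tag{8}$$

*In particular, the convergence time is $O(dN\log(1/\epsilon))$.*

*(ii) Under Rule B, inequality (7) holds with $k_p=4dLp$, and summable residuals give resilient consensus. If $\delta(k)\le\bar\delta$ for all $k$, then*

$$\limsup_{k\to\infty}\Delta_\ell(k)=O\big(dL\log(2L)\,\bar\delta\big).$$

**Proof.** Everything except the last estimate follows from Lemma 2 and Theorem 1. Let $P=\lceil\log(32L)/\log(8/7)\rceil$. By (7),

$$\Delta_\ell(k_{p+P})\le\max\{\Delta_\ell(k_p)/2,\ 176\,dLP\bar\delta\}.$$

Hence $\limsup_p\Delta_\ell(k_p)\le176\,dLP\bar\delta$. By Theorem 1(i), the spread grows by at most $8dL\bar\delta$ within a stage. $\square$

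**Remark 2.** Case 2 is stated by Yan et al. (2020) without the broadcast assumption, but the assumption is needed. Take $d=1$, $F=2$ and the complete graph on six agents, which is $(3,3)$-robust. Let two benign agents hold $0$ and two hold $1$, and let the faulty agents echo each receiver's state. Each benign agent sees only two values different from its own, so neither their algorithm nor any safe rule moves.

**Remark 3.** Extra robustness removes the factor $d$. An $(r+s-1)$-robust digraph is $(r,s)$-robust (LeBlanc et al. 2013). Indeed, deleting the marked agents from a pair that violates $(r,s)$-robustness leaves two nonempty sets whose members have at most $r+s-2$ outside in-neighbors. So if $F\ge1$ and the network is $2(d+1)F$-robust, case 1 applies to $F$-local attacks with $s=(d+1)F$. Since $N>2(d+1)F$, a stage of Rule A then lasts $3dL\le6N/F$ steps.

### 5.3 Comparisons with existing works

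Inequality (1) guarantees that the spread halves in $O(n4^n)$ steps, while (8) guarantees it in $12dN$ steps. Under residuals bounded by $\bar\delta$, iterating Theorem 1(2) of Yan et al. (2020) with their best weight $1/2$ bounds the limiting spread by $O(n4^n\bar\delta)$. Theorem 2(ii) gives $O(dN\log N\cdot\bar\delta)$.

For $F=0$, Theorem 2 covers all rooted switching networks. It matches the dependence on $N$ and $\epsilon$ of the amortized algorithms of Charron-Bost et al. (2015, 2016), with no stored or relayed values.

The next theorem compares Algorithm 1 with all safe memoryless rules. By Lemma 1(i), Algorithm 1 without residuals is itself such a rule.

**Theorem 3.** *Consider any safe memoryless rule.*

*(i) Let $r\ge1$, $N\ge3(2r-1)$ and $\nu=\lfloor N/(2r-1)\rfloor-1$. There is a fault-free execution on a sequence of $r$-robust digraphs with $\Delta_1(0)=1$ and*

$$\Delta_1(k)\ge3^{-\lceil k/\nu\rceil}\quad\text{for all }k.$$

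*There is also a fault-free execution on a fixed $r$-robust digraph with $\Delta_1(\nu-1)=\Delta_1(0)=1$.*

*(ii) For $F\ge1$, there are a fixed $(d+1)F$-robust digraph, an $F$-total attack, and benign initial states that are not all equal, such that no benign agent ever moves.*

The proof is in Appendix C. Part (i) adapts the indistinguishability arguments of Charron-Bost et al. (2015) and Függer et al. (2021). Part (ii) places the simplex obstruction of Vaidya (2013) inside a highly robust graph.

For fixed $d$ and $F$, the best convergence time of a safe memoryless rule on switching $((d+1)F+1)$-robust networks is therefore $\Theta(N\log(1/\epsilon))$ for large $N$.

## 6 A Modification of Algorithm 1

Algorithm 1 uses $N$ and $s$ only to choose $L$. A stage with the wrong $L$ may make no progress, but it is still safe. We can therefore interleave all powers of two.

> **Algorithm 2.** For $e=0,1,2,\dots$, perform *epoch* $e$: for $j=0,\dots,e$, run $\lceil2^{e-j}/(j+1)^2\rceil$ stages of Algorithm 1 with $L=2^j$. The stages of each phase length are numbered separately and consecutively across epochs.

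This schedule is a fixed function of $k$, so the agents need to know only $d$, $F$ and the time index.

**Theorem 4.** *Suppose that one of the cases of Lemma 2 holds. Put $J=\lceil\log_2\lceil n/s\rceil\rceil$ and $T=48d\,2^J(J+1)^2$. Under Rule A with zero residuals, Algorithm 2 achieves resilient consensus with $0$-validity, and*

$$\Delta_\ell(k)\le\big(\tfrac56\big)^{\lfloor k/T\rfloor}\Delta_\ell(0).$$

*Its convergence time is thus $O(dN\log^2N\log(1/\epsilon))$. Under Rule B, it achieves resilient consensus whenever the residuals are summable.*

**Proof.** Apply Theorem 1 to the stages with $L=2^J$, and regard all other steps as extra steps. This gives both consensus claims.

Under Rule A, epoch $e$ lasts at most

$$3d\sum_{j=0}^e\Big(\frac{2^e}{(j+1)^2}+2^j\Big)<12d\,2^e$$

steps, so it ends before time $24d\,2^e$. For $k<T$, the inequality holds because the spread does not increase. For $k\ge T$, let $e$ be the largest integer with $24d\,2^e\le k$. Then $e\ge J$ and $2^e>k/(48d)$. Epoch $e$ has ended by time $k$, and it contains at least $2^{e-J}/(J+1)^2>k/T$ stages with $L=2^J$. Each of them contracts the spread by $5/6$. $\square$

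## 7 Numerical Example

The following network is modeled on the known slow examples for directed averaging (Olshevsky & Tsitsiklis 2009). Let $F\ge1$ and $r=(d+1)F+1$. Take complete subgraphs $P_0,\dots,P_\nu$ with $2r-1$ agents each, where $\nu\ge1$. For $j\ge1$, every agent of $P_j$ also receives from all agents of $P_{j-1}$ and $P_\nu$. This fixed network is $r$-robust by Lemma 6 in Appendix C.

No agent is faulty. The agents of $P_0$ start at the origin, and all others start at $\mathbf 1=(1,\dots,1)$.

**Proposition 1.** *In this example, Algorithm 1 of Yan et al. (2020) has $\Delta_\ell(k)\ge1-k(3/4)^\nu$ for all $k$ and $\ell$.*

**Proof.** For each coordinate, that algorithm takes one point in the hull of the $r$ lowest received values and one in the hull of the $r$ highest. It then moves halfway to the center of the bounding box of these points.

Inductively, the agents of $P_j$ share a state $\xi_j(k)\mathbf 1$. Each received value, including the agent's own, occurs at least $2r-2\ge r$ times. So if $m$ and $M$ are the smallest and largest received coefficients, then

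$$\xi_j(k+1)=\tfrac12\xi_j(k)+\tfrac14(m+M)\ge\tfrac34m+\tfrac14M.$$

Put $u_j=1-\xi_j$ and $\gamma=3/4$. Then $u_0\equiv1$, and for $j\ge1$,

$$u_j(k+1)\le\gamma\max\{u_{j-1}(k),u_j(k),u_\nu(k)\}+(1-\gamma)u_\nu(k).$$

We claim that $u_j(k)\le\gamma^j+k\gamma^\nu$ for all $j$, and that $u_\nu(k)\le k\gamma^\nu$. Both hold at $k=0$. If they hold at time $k$, then for $j\ge1$,

$$u_j(k+1)\le\gamma(\gamma^{j-1}+k\gamma^\nu)+(1-\gamma)k\gamma^\nu=\gamma^j+k\gamma^\nu.$$

This gives both claims at time $k+1$. Finally, $\Delta_\ell(k)\ge\xi_\nu(k)-\xi_0(k)=1-u_\nu(k)$. $\square$

Take $d=2$, $F=1$ and $\nu=100$, so that $N=707$. The earlier algorithm needs more than $1.5\times10^{12}$ steps to halve the spread. By (8), our Algorithm 1 with Rule A halves it within $16{,}968$ steps and reduces it by a factor $10^6$ within $322{,}392$ steps. These figures are evaluations of the proved bounds.

## 8 Conclusion

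On $((d+1)F+1)$-robust networks of known size, agents that keep only their state and share a time index reach resilient vector consensus in $O(dN\log(1/\epsilon))$ steps. Among safe memoryless rules, this robustness is the least possible for $F\ge1$. For fixed $d$ and $F$, the time is of optimal order on switching networks.

We have not determined the optimal dependence on $d$ and $F$, or whether the product $N\log(1/\epsilon)$ is necessary on fixed networks. We also do not know whether a safe rule that ignores the time index can converge in polynomial time when $d\ge2$.

## Appendix A: Proof of Theorem 1

### Part I: Validity

By C1 and (2), each new benign state is a convex combination of two points of $\Xi(k)$, plus a residual. It therefore lies in the convex set $\Xi(k)+\mathbb B_{\delta(k)}$. Induction gives (i).

In particular, between times $k$ and $k'$, the largest benign $\ell$-th entry rises by at most $\sigma(k,k')$, and the smallest falls by at most $\sigma(k,k')$.

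### Part II: The effect of one phase

**Lemma 3.** *Let a phase $(\ell,q)$ start at time $\kappa$, and let $c\in\mathbb R$ and $w_0,\dots,w_L\ge0$. Suppose that, for all $i\in\mathcal B$ and $0\le t<L$,*

$$\begin{aligned}m^i(\kappa+t)\le c+w_t&\ \Longrightarrow\ x^i_\ell(\kappa+t+1)\le c+w_{t+1},\\ M^i(\kappa+t)\ge c-w_t&\ \Longrightarrow\ x^i_\ell(\kappa+t+1)\ge c-w_{t+1}.\end{aligned}\tag{9}$$

*Then, at time $\kappa+L$, the benign $\ell$-th entries are all at most $c+w_L$ or all at least $c-w_L$.*

**Proof.** Let $\mathcal U_t$ and $\mathcal W_t$ be the disjoint sets (5) at time $\kappa+t$, with $a=c-w_t$ and $b=c+w_t$. Since $m^i\le x^i_\ell\le M^i$, condition (9) gives $\mathcal U_{t+1}\subset\mathcal U_t$ and $\mathcal W_{t+1}\subset\mathcal W_t$. It also shows that every agent that can cross leaves its set.

Suppose that $\mathcal U_L$ and $\mathcal W_L$ are both nonempty. Then, at each earlier step, both sets are nonempty and neither crosses entirely. By C2, at least $s$ agents leave at each step. Hence $|\mathcal U_L|+|\mathcal W_L|\le n-sL\le0$ by C3, a contradiction. $\square$

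### Part III: Contraction under Rule A

**Lemma 4.** *Let $I$ be a compact interval of positive length.*

*(i) If a closed subinterval $I'\subset I$ of positive length contains $c_q(I)$, then $c_q(I')=c_q(I)$.*

*(ii) For some $q\in\{0,1,2\}$, the point $c_q(I)$ is farther than $|I|/6$ from both endpoints of $I$.*

**Proof.** (i) By construction, there are $j$ and $j'$ with $I\cap\Gamma_{q,j}=\{c_q(I)\}$ and $I'\cap\Gamma_{q,j'}=\{c_q(I')\}$. Then also $I'\cap\Gamma_{q,j}=\{c_q(I)\}$. One of the two grids contains the other, so the two points coincide.

(ii) Let $2^h\le|I|<2^{h+1}$. For each $q$, we have $c_q(I)\in\Gamma_{q,h}$. For $q\ne q'$, the grids $\Gamma_{q,h}$ and $\Gamma_{q',h}$ are at distance $2^h/3>|I|/6$. The middle one of the three points $c_q(I)$ therefore has the required property. $\square$

We now prove (6). Let $I$ be the interval spanned by the benign $\ell$-th entries at time $k_p$. The residuals vanish, so the hull never grows, and we may assume $|I|>0$. Choose $q$ by Lemma 4(ii), and put $c=c_q(I)$. By C1, every benign interval $I^i(k)$ in phase $(\ell,q)$ of this stage lies in $I$.

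Suppose that $m^i(k)\le c$. If $M^i(k)<c$, the target is below $c$. Otherwise $c\in I^i(k)$, and the target equals $c$, by Lemma 4(i) or because $I^i(k)=\{c\}$. In both cases, (4) gives $x^i_\ell(k+1)\le c$. In the same way, $M^i(k)\ge c$ implies $x^i_\ell(k+1)\ge c$.

Thus (9) holds with all $w_t=0$. By Lemma 3, the phase ends with all benign $\ell$-th entries in one of the two closed parts into which $c$ divides $I$. They remain there by Part I. Both parts are shorter than $\frac56|I|$, so the contraction is complete by the end of the stage, and (6) follows.

### Part IV: Contraction under Rule B

Write $\sigma_p=\sigma(k_p,k_{p+1})$.

**Lemma 5.** *If $S$ is a scale of stage $p$ and $\Delta_\ell(k_p)+2\sigma_p\le S$, then*

$$\Delta_\ell(k_{p+1})\le\tfrac{13}{16}S+\sigma_p.$$

**Proof.** Let $I$ be the interval spanned by the benign $\ell$-th entries at time $k_p$, extended by $\sigma_p$ at both ends. Then $|I|\le S$. By Part I, $I$ contains the $\ell$-th entries of all points of $\Xi(k)$ for $k_p\le k\le k_{p+1}$.

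The four grids $S(2\mathbb Z+q/2)$ have union $(S/2)\mathbb Z$. So, for some $q$, the $q$-th grid has a point $c$ within $S/4$ of the midpoint of $I$. It follows that

$$I\subset[c-\tfrac34S,\ c+\tfrac34S].\tag{10}$$

This grid has spacing $2S$, so $c$ is its unique nearest point to every point of $I$.

Let phase $(\ell,q)$ of stage $p$ start at time $\kappa$, and put $\eta=S/(16L)$. During this phase, every benign interval $I^i(k)$ lies in $I$. If $|I^i(k)|>\eta$, the agent uses the scale $S$, and its target is the point of $I^i(k)$ nearest to $c$. If $|I^i(k)|\le\eta$, the target is within $\eta$ of both endpoints of $I^i(k)$. In either case,

$$\min\{c,M^i(k)\}-\eta\le\theta^i(k)\le\max\{c,m^i(k)\}+\eta.$$

By (4), condition (9) holds with $w_t=t\eta+\sigma(\kappa,\kappa+t)$.

Apply Lemma 3, and suppose by symmetry that all benign $\ell$-th entries are at most $c+w_L$ at time $\kappa+L$. By Part I, they are at most $c+S/16+\sigma_p$ at time $k_{p+1}$. By (10), they are at least $c-\frac34S$. $\square$

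We now prove (7). Put $\Sigma=\sigma(k_p,k_{p'})$. If $\Delta_\ell(k_p)=0$, Part I gives $\Delta_\ell(k_{p'})\le2\Sigma$. Otherwise, choose a scale $S_p$ of stage $p$ with

$$\Delta_\ell(k_p)\le\tfrac{21}{22}S_p<16L\,\Delta_\ell(k_p).$$

For $j\ge p$, the number $S_j=(7/8)^{j-p}S_p$ is a scale of stage $j$. If $\Delta_\ell(k_j)\le\frac{21}{22}S_j$ and $\sigma_j\le S_j/44$, then Lemma 5 applies and gives

$$\Delta_\ell(k_{j+1})\le\Big(\frac{13}{16}+\frac1{44}\Big)S_j=\frac{147}{176}S_j=\frac{21}{22}S_{j+1}.$$

If $\sigma_j\le S_j/44$ for all $p\le j<p'$, induction yields

$$\Delta_\ell(k_{p'})\le\tfrac{21}{22}S_{p'}\le16L\big(\tfrac78\big)^{p'-p}\Delta_\ell(k_p).$$

Otherwise, let $j$ be the first index in this range with $\sigma_j>S_j/44$. Then $\Delta_\ell(k_j)\le\frac{21}{22}S_j<42\sigma_j$, and Part I gives $\Delta_\ell(k_{p'})\le42\sigma_j+2\Sigma\le44\Sigma$. This proves (7).

### Part V: Agreement

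Under Rule A, (6) gives $\Delta_\ell(k_p)\to0$. Under Rule B with summable residuals, the same follows from (7) by letting first $p'$ and then $p$ tend to infinity.

From time $k_p$ on, all benign states lie in $\Xi(k_p)+\mathbb B_{\sigma(k_p,\infty)}$, and the diameter of this set tends to zero. The benign trajectories are therefore Cauchy and have a common limit. Validity is statement (i) with $k=0$. $\square$

## Appendix B: Proof of Lemma 2

In all three cases, a benign agent receives at most $F$ faulty values. Deleting them in Lemma 1(i) gives C1.

For C2, let the sets in (5) be nonempty. By Lemma 1(ii), an agent of $\mathcal U$ can cross if it receives $dF+1$ values with $\ell$-th entry at most $b$. The symmetric statement holds for $\mathcal W$. In particular, an agent can cross if it has $dF+1$ benign in-neighbors outside its own set.

*Case 1.* Apply Definition 1 to $\mathcal U$ and $\mathcal W$. A marked agent has $(d+1)F+1$ in-neighbors outside its set, and at least $dF+1$ of them are benign. So every marked agent can cross, and C2 follows.

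*Case 2.* Enlarge $\mathcal U$ to $\mathcal U'$ by adding the faulty agents whose broadcast value has $\ell$-th entry above $b$. Enlarge $\mathcal W$ to $\mathcal W'$ by adding those with $\ell$-th entry below $a$. Apply Definition 1 to these disjoint sets. Every agent outside $\mathcal U'$ sends an $\ell$-th entry at most $b$, and every agent outside $\mathcal W'$ sends one at least $a$. So every marked benign agent can cross. If one of the enlarged sets is entirely marked, all of $\mathcal U$ or all of $\mathcal W$ can cross. Otherwise at least $F+s$ agents are marked, and at least $s$ of them are benign.

*Case 3.* The subgraph on $\mathcal B$ is $(dF+1)$-robust. Hence some agent of $\mathcal U\cup\mathcal W$ has $dF+1$ benign in-neighbors outside its set. $\square$

## Appendix C: Proof of Theorem 3

Call a nonempty set of agents *closed* if each of its members has at most $r-1$ in-neighbors outside it. A digraph is $r$-robust exactly when any two closed sets intersect.

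A *block* is a complete subgraph with at least $2r-1$ agents. A closed set that meets a block contains all but at most $r-1$ of its agents. Hence two disjoint closed sets cannot meet the same block. We say that block $P$ *hears* block $P'$ if every agent of $P$ receives from every agent of $P'$.

**Lemma 6.** *Suppose that the agents are partitioned into blocks, and that information from one root block can reach every block along the hearing relation. Then the digraph is $r$-robust.*

**Proof.** If a closed set meets $P$ and $P$ hears $P'$, then it meets $P'$, because $|P'|\ge r$. So every closed set meets the root block, and no two closed sets are disjoint. $\square$

**Proof of (i).** Partition the agents into $\nu+1$ blocks $H_0,H_1,P_1,\dots,P_{\nu-1}$. Let $P_1$ hear $H_0$ and $H_1$, and let each $P_{j+1}$ hear $P_j$. Complete this to three digraphs:

- in $\mathcal G_0$, block $H_1$ also hears $P_{\nu-1}$;
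- in $\mathcal G_1$, block $H_0$ also hears $P_{\nu-1}$;
- in $\mathcal G_2$, both $H_0$ and $H_1$ hear $P_{\nu-1}$.

There are no other edges. All three digraphs are $r$-robust by Lemma 6. Start $H_0$ at the origin and all other blocks at the first unit vector. The agents of a block always have the same inputs, so they share one state. A block that hears no other block does not move, by safety.

Suppose that $H_0$ and $H_1$ have first entries $a$ and $b$ at time $k$. Compare the three continuations that use $\mathcal G_0$, $\mathcal G_1$ or $\mathcal G_2$ for the next $\nu$ steps. By induction on $j$, the states of $P_j$ agree in all three through time $k+j$. In particular, those of $P_{\nu-1}$ agree through time $k+\nu-1$. Each of $H_0$ and $H_1$ therefore reaches the same state at time $k+\nu$ in the two continuations where it hears $P_{\nu-1}$.

The three resulting pairs of first entries thus have the form $(a,b')$, $(a',b)$ and $(a',b')$. Since

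$$|a-b|\le|a-b'|+|b'-a'|+|a'-b|,$$

one continuation keeps at least a third of the distance. Repeating this choice gives $\Delta_1(p\nu)\ge3^{-p}$ for all $p$. The spread does not increase under a safe rule, so the first claim follows.

On the fixed digraph $\mathcal G_0$, block $H_0$ never moves, $P_j$ cannot change before time $j$, and $H_1$ cannot change before time $\nu$. This gives the second claim.

**Proof of (ii).** Put $r=(d+1)F$. Take $F$ faulty agents that receive from everybody, and $2d$ benign blocks $V_1,\dots,V_{2d}$. Block $V_a$ is a disjoint union of groups $V_{a,D}$ of $2r$ agents, one for each $d$-element set $D\subset\{1,\dots,2d\}\setminus\{a\}$. An agent of $V_{a,D}$ receives from the rest of $V_a$, from the $F$ faulty agents, and from $F$ agents of each block $V_b$ with $b\in D$.

To check $r$-robustness, suppose that there are two disjoint closed sets. If one contains a faulty agent, it omits fewer than $r$ agents, so the other has fewer than $r$ members. This is impossible, since every agent has at least $2r$ in-neighbors. Hence both sets are benign.

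They meet different blocks, so one of them, say $\mathcal C$, meets at most $d$ blocks. Choose a block $V_a$ that it meets, and a set $D$ indexing $d$ blocks that it misses. Since $\mathcal C$ omits fewer than $r$ agents of $V_a$, it contains an agent of $V_{a,D}$. That agent has $dF+F=r$ in-neighbors outside $\mathcal C$, a contradiction.

Now start block $V_a$ at $v_a=(a,a^2,\dots,a^d)$, and let the faulty agents echo each receiver's state. Any $d+1$ of the points $v_a$ are affinely independent. An agent of $V_{a,D}$ therefore sees only the vertices of the simplex spanned by $v_a$ and the $v_b$ with $b\in D$, and it sees each such $v_b$ exactly $F$ times.

Deleting those $F$ values shows, by safety, that its next state lies in the facet opposite $v_b$. The $d$ facets obtained in this way meet only in $v_a$. So no benign agent moves, and the same argument applies at every later step. $\square$
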